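# A Reweighted Limited Memory BFGS Algorithm with Near-Optimal Sample Complexity for Nonconvex Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many data samples are needed to find an $\epsilon$-stationary point of a nonconvex expected loss in $\mathbb R^d$. One-pass methods use $\epsilon^{-4}$ samples, or $\epsilon^{-3}$ with variance reduction, and uniform convergence gives $d\epsilon^{-2}$. For losses with bounded gradients, we give a polynomial-time algorithm that uses $\widetilde O(\epsilon^{-2})$ samples. Its bound involves the trace of the positive part of the Hessian, and neither the dimension nor the norm of the solution. For smooth linear models, this matches up to logarithms the cost of estimating a single gradient. For arbitrary smooth sample losses with bounded gradients, a variance reduced version uses $\widetilde O(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$ samples. Both results come from a new gradient oracle, in which each pool of data is reweighted to agree with a pool that is used half as often.

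**Keywords:** nonconvex stochastic optimization; sample complexity; limited memory BFGS method; variance reduction; adaptive data analysis

## 1. Introduction

A learning model is trained on a limited set of examples, but it is judged by its loss on new ones. The problem to be solved is therefore

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[T(x,\tau)]+\psi(x),\tag{1}$$

where the sample $\tau$ has an unknown law $P$ and $\psi$ is a known regularizer, possibly zero. For nonconvex $f$, the usual goal is an *$\epsilon$-stationary point*, that is, a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. In practice, one has $N$ independent samples and makes many passes over the empirical objective

$$\hat f(x)=\frac1N\sum_{i=1}^N T(x,\tau_i)+\psi(x).\tag{2}$$

Stochastic approximation [1] draws new data at every step. It finds an $\epsilon$-stationary point of (1) with $O(\epsilon^{-4})$ samples [2]. Stochastic quasi-Newton methods use the iteration

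$$x_{k+1}=x_k-\alpha_kH_kg_k,\tag{3}$$

where $g_k$ estimates the gradient and $H_k$ is a safeguarded limited memory BFGS (LBFGS) matrix. Wang, Ma, Goldfarb and Liu [3] analyzed (3) for nonconvex problems. Liu, Li and Zhang [4], whose paper is our starting point, proposed a variant with a modified secant equation. Their complexity bound amounts to slightly more than $\epsilon^{-4}$ fresh samples, whereas their experiments pass repeatedly over one data set.

When the sample gradients are Lipschitz continuous, recursive variance reduction needs $\widetilde O(\epsilon^{-3})$ samples [5,6]. Here and below, a tilde hides logarithmic factors. Arjevani et al. [7] proved that the exponents $4$ and $3$ are optimal for the number of *gradient evaluations*. Chen et al. [8] showed that $\widetilde\Omega(\epsilon^{-3})$ evaluations remain necessary when samples can be reused freely. These results do not bound the number of *distinct samples* from below.

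Methods that minimize (2) are usually justified by uniform convergence of $\nabla\hat f$. This gives $\widetilde O(d\epsilon^{-2})$ samples in general [9], and $\widetilde O(R^2\epsilon^{-2})$ for linear models in a ball of radius $R\ge1$ [10]. For convex problems, Foster et al. [11] proved that $\widetilde\Theta(\epsilon^{-2})$ samples are necessary and sufficient, with neither factor. Two questions arise:

- Can repeated passes over one data set attain this convex rate on the nonconvex models used in [4], in polynomial time?
- How can $g_k$ remain an accurate estimate of $\nabla f(x_k)$ when $x_k$ has been fitted to the same data?

We answer both for losses with bounded gradients. Let $G$ bound the sample gradients, let $\Delta$ bound the initial optimality gap, and let $\Lambda$ bound the sum of the positive eigenvalues of $\nabla^2f$. Our first algorithm, RW-LBFGS, uses

$$\widetilde O\!\left(\frac{G^2+G\sqrt{\Lambda\Delta}}{\epsilon^2}\right)\tag{4}$$

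samples in expectation. For smooth linear models with features in the unit ball and $\psi=0$, the constant $\Lambda$ does not depend on $d$. For any $L$-smooth objective, one can take $\Lambda=dL$, which replaces the factor $d$ of uniform convergence by $\sqrt d$. If the sample gradients are also $L$-Lipschitz, our second algorithm, RW-LBFGS-VR, uses

$$\widetilde O\!\left(\frac{G^2}{\epsilon^2}+\frac{\sqrt{dGL\Delta}}{\epsilon^{3/2}}\right)\tag{5}$$

samples. For fixed $G,L,\Delta$, the best earlier bound known to us is $\widetilde O(\min\{\epsilon^{-3},d\epsilon^{-2}\})$. Bound (5) improves it throughout the range $1\ll d\ll\epsilon^{-3}$, and is optimal up to logarithms for $d\le1/\epsilon$.

The second question belongs to adaptive data analysis [12]. By adding noise, one can answer $K$ adaptively chosen queries, each with error $\beta$, from $\widetilde O(\sqrt K/\beta^2)$ samples [13]. The growth $\sqrt K$ cannot be avoided in general [14]. In our application $K\approx\epsilon^{-2}$ and $\beta\approx\epsilon$, so this bound leads back to $\epsilon^{-3}$. A descent method, however, needs only the *average* error to be small. Theorem 1 achieves this weaker guarantee with $\widetilde O(\beta^{-2}+\sqrt K/\beta)$ samples. The method of [4] uses the difference between two independent batch gradients to estimate curvature. We take such a difference at a single point and use it to detect and remove overfitting.

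Several ingredients come from earlier work. Noisy gradients were used to control population gradients in [15]. Arora et al. [16] combined them with recursive and tree estimators, and obtained the second term of (5) for private optimization of the *empirical* objective. The Hessian trace governs the effect of injected noise in [17], again for the empirical objective. Fitting weights to noisy answers is the idea of private multiplicative weights [18], and checking one sample against another is that of the reusable holdout [19]. Our analysis uses the regret bound of online gradient descent [20] and the energy identity of the LMS filter [21]. To our knowledge, the cascade of reweighted pools and the bounds (4) and (5) are new.

Section 2 describes the algorithms. Section 3 proves their convergence, and Section 4 counts their samples. Section 5 applies the results to the two test problems of [4] and proves a lower bound. Section 6 concludes.

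## 2. Premise Setting and Algorithm

An algorithm may draw independent samples from $P$, store them, and evaluate $\nabla T(x,\tau)$ for any stored $\tau$. Its *sample complexity* is the expected number of samples drawn.

### 2.1. RW-LBFGS Algorithm

A *query* is a measurable map $q$ from samples to the unit ball of $\mathbb R^d$. We write $Pq=\int q\,dP$. The oracle below answers $K$ queries $q_0,\dots,q_{K-1}$. Each query may depend measurably on the earlier answers, and on a random seed that is independent of the oracle's samples and internal randomness.

For an integer $K\ge1$ and an accuracy $0<\beta\le1$, put

$$J=\lfloor\log_2K\rfloor+1,\quad \sigma^2=\frac{\beta^2}{8J},\quad p=5\ln\frac{640K}{\beta^2},\quad n=\left\lceil\frac{46J}{\beta^2}+\frac{16\sqrt{JKp}}{\beta}\right\rceil.\tag{6}$$

Let $[\,\cdot\,]_{[0,2]}$ denote projection onto the interval $[0,2]$.

**Algorithm 1:** Reweighted oracle $\mathcal O(K,\beta)$.

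Draw independent pools $S_0,\dots,S_{J-1}$ of $n$ samples each, and set $w_{0,j}\equiv1$ for $0\le j<J$. For $k=0,\dots,K-1$:

1. Receive $q_k$. Independently draw a depth $D_k\in\{0,\dots,J\}$ with $\Pr(D_k\ge j)=2^{-j}$ for $0\le j\le J$.
2. For $j\le\min\{D_k,J-1\}$, independently draw $\xi_{k,j}\sim\mathcal N(0,\sigma^2I_d)$ and compute
$$v_{k,j}=\frac1n\sum_{t\in S_j}w_{k,j}(t)\,q_k(t)+\xi_{k,j}.$$
3. If $D_k=J$, let $v_{k,J}$ be the mean of $q_k$ over a new batch of $n$ samples.
4. For $j<D_k$, set
$$w_{k+1,j}(t)=\big[w_{k,j}(t)-\langle v_{k,j}-v_{k,j+1},\,q_k(t)\rangle\big]_{[0,2]}.\tag{7}$$
Leave the other weights unchanged.
5. Return $v_{k,0}$.

Formula (7) defines a weight for every possible sample $t$, which is useful in the analysis. An implementation stores only one scalar for each sample in a pool.

The matrix $H_k$ is obtained from the identity by applying

$$H\leftarrow\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}\tag{8}$$

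with the last $r$ accepted pairs $s=x_l-x_{l-1}$, $y=g_l-g_{l-1}$, $l<k$. For fixed $0<m\le M$, a pair is accepted if $s\ne0$, $s^Ty\ge m\|s\|^2$ and $\|y\|\le M\|s\|$. This is the cautious test of [22], also used in [4], with an upper safeguard.

One update replaces $\|H\|$ by at most $(M/m)^2\|H\|+1/m$, and adds at most $M^2/m$ to $\|H^{-1}\|$. Hence $h_1I\preceq H_k\preceq h_2I$, with constants that depend only on $m,M,r$. We write $\kappa=h_2/h_1$. The choice $r=0$, with $h_1=h_2=1$, is allowed.

**Algorithm 2:** Reweighted LBFGS algorithm (RW-LBFGS).

Set $K=\lceil4\kappa\Lambda\Delta/\epsilon^2\rceil$ and $\beta=\epsilon/(G\sqrt{2\kappa})$, and start $\mathcal O(K,\beta)$. For $k=0,\dots,K-1$:

1. Submit $q_k=\nabla T(x_k,\cdot)/G$, and put $g_k=Gv_{k,0}+\nabla\psi(x_k)$.
2. Set $x_{k+1}=x_k-(h_2\Lambda)^{-1}H_kg_k$.

Return a uniformly random point $\hat x$ among $x_0,\dots,x_{K-1}$.

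### 2.2. Extension of the RW-LBFGS Algorithm with Variance Reduction

For smooth sample losses, the gradient difference between nearby points is a query of small norm. We arrange these differences by dyadic scales, as in [6,16]. Put

$$\eta=\frac{\epsilon}{2\kappa L},\quad K=\left\lceil\frac{4\kappa^2L\Delta}{\epsilon^2}\right\rceil,\quad \ell=\left\lfloor\log_2\frac{G}{L\eta}\right\rfloor,\quad \delta=\frac{\epsilon}{24\kappa(\ell+1)}.\tag{9}$$

Let $B_i=2^iL\eta$ for $0\le i<\ell$, let $B_\ell=G$, and let $K_i=\lceil K/2^i\rceil$. The *scale* $i(k)$ of an iteration is the largest $i\le\ell$ for which $2^i$ divides $k$. In particular, $i(0)=\ell$.

**Algorithm 3:** Reweighted LBFGS algorithm with variance reduction (RW-LBFGS-VR).

Start independent oracles $\mathcal O_i=\mathcal O(dK_i,\delta/B_i)$ for $0\le i\le\ell$. For $k=0,\dots,K-1$, with $i=i(k)$:

1. Put $V_k=\nabla T(x_k,\cdot)$ if $i=\ell$. Otherwise put $V_k=\nabla T(x_k,\cdot)-\nabla T(x_{k-2^i},\cdot)$.
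2. Submit $V_k/B_i$ to $\mathcal O_i$ in $d$ consecutive rounds. Let $u_k$ be $B_i$ times the mean of the answers.
3. Put $\hat g_k=u_k$ if $i=\ell$, and $\hat g_k=\hat g_{k-2^i}+u_k$ otherwise. Let $g_k=\hat g_k+\nabla\psi(x_k)$.
4. Set $x_{k+1}=x_k-\eta H_kg_k/\|H_kg_k\|$, with a zero step if $g_k=0$.

Return a uniformly random point $\hat x$ among $x_0,\dots,x_{K-1}$.

## 3. Global Convergence Analysis

### 3.1. Basic Assumptions

**Assumption 1.** The functions $T(\cdot,\tau)$ and $\psi$ are continuously differentiable, and $\|\nabla T(x,\tau)\|\le G$ for all $x,\tau$. The gradient of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$. The tolerance satisfies $0<\epsilon\le G$.

**Assumption 2.** For almost every $x$, the sum of the positive eigenvalues of $\nabla^2f(x)$ is at most $\Lambda>0$.

Under Assumption 1, the Hessian exists almost everywhere, and Assumption 2 holds with $\Lambda=dL$.

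**Assumption 3.** For every $\tau$, the map $\nabla T(\cdot,\tau)$ is $L$-Lipschitz.

**Assumption 4.** The symmetric matrix $H_k$ is determined by $x_0,\dots,x_k$ and $g_0,\dots,g_{k-1}$, and satisfies $h_1I\preceq H_k\preceq h_2I$ with $h_1>0$.

Assumption 4 is the only property of (8) that we use.

### 3.2. Key Lemmas and Theorem

This subsection concerns Algorithm 1 with an arbitrary adaptive sequence of queries. For the analysis, imagine that all noise vectors and one new batch are generated in every round, whether or not they are used. Put $\xi_{k,J}=0$. Define

$$e_{k,j}=\frac1n\sum_{t\in S_j}w_{k,j}(t)q_k(t)-Pq_k\qquad(j<J),$$

and let $e_{k,J}$ be the error of the mean of $q_k$ over the new batch of round $k$. Then

$$v_{k,j}=Pq_k+e_{k,j}+\xi_{k,j}\qquad(j\le D_k).\tag{10}$$

Let $\mathcal F_k$ be generated by the seed, all samples, and the depths and noise vectors of the rounds before $k$. The query $q_k$, the weights $w_{k,j}$ and the errors $e_{k,j}$ are $\mathcal F_k$-measurable. The depth and the noise vectors of round $k$ are mutually independent, and independent of $\mathcal F_k$.

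The *record* $\Pi$ consists of the seed, all depths, and all vectors $v_{k,j}$ with $j\le D_k$. It determines every function $q_k(\cdot)$ and $w_{k,j}(\cdot)$. It does not change when the samples within a pool are permuted.

Finally, put

$$E_j=\frac1K\sum_{k<K}\mathbb E\|e_{k,j}\|^2,\qquad \theta=\frac{16}{n^2\sigma^2}.$$

The choices in (6) give

$$K<2^J\le2K,\qquad K\theta\le\frac1{2p},\qquad 4J\theta\le\frac{\beta^2}4.\tag{11}$$

**Lemma 1.** *Let $w_0=1$ and $w_{k+1}=[w_k-\gamma_k]_{[0,2]}$ for real numbers $\gamma_k$. For every $\rho\ge0$,*

$$\sum_{k<K}\big(2\gamma_k(w_k-\rho)-\gamma_k^2\big)\le(\rho-1)^2+2(\rho-2)_+\Big|\sum_{k<K}\gamma_k\Big|.\tag{12}$$

**Proof.** Let $\bar\rho=\min\{\rho,2\}$. Projection is nonexpansive, so

$$(w_{k+1}-\bar\rho)^2\le(w_k-\bar\rho)^2-2\gamma_k(w_k-\bar\rho)+\gamma_k^2.$$

Sum over $k$, and use $|\bar\rho-1|\le|\rho-1|$ and $\rho-\bar\rho=(\rho-2)_+$. $\square$

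Inequality (12) holds pathwise, so $\rho$ may depend on the entire run. We will choose it to be an importance weight that makes a stored sample independent of the record. The algorithm never computes this weight.

**Lemma 2.** *Fix $j<J$, and let $\tau$ be the first sample of $S_j$. On an extension of the probability space, there is a random variable $\rho>0$ such that*

$$\mathbb E[\rho F(\Pi,\tau)]=\mathbb E\int F(\Pi,t)\,P(dt)\tag{13}$$

*whenever $F(\Pi,\tau)$ is square integrable, and*

$$\mathbb E(\rho-1)^2\le2^{1-j}K\theta,\qquad \mathbb E(\rho-2)_+^2\le4e^{-2p/5}.\tag{14}$$

**Proof.** Draw an independent sample $\tau'\sim P$ and include it in every $\mathcal F_k$. Set

$$z_k=\frac1n\big(w_{k,j}(\tau')q_k(\tau')-w_{k,j}(\tau)q_k(\tau)\big).$$

This vector is $\mathcal F_k$-measurable and satisfies $\|z_k\|\le4/n$. Define

$$\rho=\prod_{k:\,D_k\ge j}\exp\Big(\frac{\langle\xi_{k,j},z_k\rangle}{\sigma^2}-\frac{\|z_k\|^2}{2\sigma^2}\Big).$$

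Given $\mathcal F_k$ and $D_k$, the factor of round $k$ has mean one. Hence $\rho$ is the density of a probability measure $\mathbb Q$.

Put $\xi'_{k,j}=\xi_{k,j}-\mathbf 1\{D_k\ge j\}z_k$, and leave the other noise vectors unchanged. Apply the Gaussian shift formula round by round. Under $\mathbb Q$, the seed, the samples (including $\tau'$), the depths and the shifted noise vectors have the joint law that the unshifted variables had originally.

Let $S_j'$ be $S_j$ with $\tau$ replaced by $\tau'$. Whenever $D_k\ge j$,

$$v_{k,j}=\frac1n\sum_{t\in S_j'}w_{k,j}(t)q_k(t)+\xi'_{k,j}.$$

By induction on $k$, the record $\Pi$ is exactly the record produced from $S_j'$ and the shifted noise. Under $\mathbb Q$, it therefore has its original law and is independent of $\tau\sim P$. This proves (13).

For $c\ge1$, the conditional $c$-th moment of the factor of round $k$, given $\mathcal F_k$, equals

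$$1-2^{-j}+2^{-j}\exp\big(c(c-1)\|z_k\|^2/(2\sigma^2)\big).$$

Consequently,

$$\mathbb E\rho^c\le\Big(1+2^{-j}\big(e^{c(c-1)\theta/2}-1\big)\Big)^K.$$

Take $c=2$. Since $K\theta\le1/4$,

$$\mathbb E(\rho-1)^2\le\exp\big(2^{-j}K(e^\theta-1)\big)-1\le2^{1-j}K\theta.$$

Taking $c=p$ gives $\mathbb E\rho^p\le e^{Kp^2\theta/2}\le e^{p/4}$. The second bound in (14) now follows from $(\rho-2)_+^2\le2^{2-p}\rho^p$ and $\ln2-1/4>2/5$. $\square$

The next lemma shows that each pool is, on average, almost as accurate as the following one, although it is used twice as often.

**Lemma 3.** *For $0\le j<J$,*

$$E_j\le E_{j+1}+2\sigma^2+4\theta+20\cdot2^{j+1}e^{-p/5}.\tag{15}$$

**Proof.** Take $\tau$ and $\rho$ from Lemma 2, and put

$$b_k=\mathbf 1\{D_k>j\}(v_{k,j}-v_{k,j+1}),\qquad \gamma_k=\langle b_k,q_k(\tau)\rangle.$$

The vector $b_k$ is determined by $\Pi$, and the sequence $w_{k,j}(\tau)$ obeys the recursion of Lemma 1. By (10),

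$$b_k=\mathbf 1\{D_k>j\}\,(e_{k,j}-e_{k,j+1}+\xi_{k,j}-\xi_{k,j+1}).\tag{16}$$

The vector $q_k(\tau)$ is $\mathcal F_k$-measurable and has norm at most one. Its inner product with $\xi_{k,j}-\xi_{k,j+1}$ thus has conditional mean zero and variance at most $2\sigma^2$, in every dimension. Therefore

$$\mathbb E\gamma_k^2\le2^{-j-1}\big(\mathbb E\|e_{k,j}-e_{k,j+1}\|^2+2\sigma^2\big).\tag{17}$$

Since $\|e_{k,j}-e_{k,j+1}\|\le4$, this also gives $\mathbb E\gamma_k^2\le25$.

Permutation symmetry within $S_j$ and identity (13) give, respectively,

$$\mathbb E[\gamma_kw_{k,j}(\tau)]=\mathbb E\langle b_k,Pq_k+e_{k,j}\rangle,\qquad \mathbb E[\gamma_k\rho]=\mathbb E\langle b_k,Pq_k\rangle.$$

Subtract, and condition on $\mathcal F_k$ in (16):

$$\mathbb E\big[\gamma_k(w_{k,j}(\tau)-\rho)\big]=2^{-j-1}\,\mathbb E\langle e_{k,j}-e_{k,j+1},e_{k,j}\rangle.\tag{18}$$

Now take expectations in (12). On the left, use (17), (18) and the identity

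$$2\langle e-e',e\rangle-\|e-e'\|^2=\|e\|^2-\|e'\|^2.$$

On the right, use (14), the Cauchy–Schwarz inequality and $\mathbb E(\sum_k\gamma_k)^2\le25K^2$. The result is

$$2^{-j-1}K\,(E_j-E_{j+1}-2\sigma^2)\le2^{1-j}K\theta+20Ke^{-p/5}.$$

Dividing by $2^{-j-1}K$ proves (15). $\square$

**Theorem 1.** *For any adaptive sequence of $K$ queries, Algorithm 1 returns $v_{k,0}=Pq_k+e_{k,0}+\xi_{k,0}$. Here $e_{k,0}$ is $\mathcal F_k$-measurable, $\xi_{k,0}\sim\mathcal N(0,\sigma^2I_d)$ is independent of $\mathcal F_k$, and*

$$\frac1K\sum_{k<K}\mathbb E\|e_{k,0}\|^2+\sigma^2\le\beta^2.\tag{19}$$

*The expected number of samples drawn is at most*

$$(J+1)n=O\!\left(\Big(\frac1{\beta^2}+\frac{\sqrt K}{\beta}\Big)\log^2\frac{2K}{\beta}\right).\tag{20}$$

*Each query is evaluated on at most $2n$ samples in expectation.*

**Proof.** The new batch of round $k$ is independent of $q_k$, so $E_J\le1/n$. Sum (15) over $j$, and use $\sum_{j<J}2^{j+1}\le4K$. By (6) and (11),

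$$E_0+\sigma^2\le\frac1n+(2J+1)\sigma^2+4J\theta+80Ke^{-p/5}\le\Big(\frac1{46}+\frac38+\frac14+\frac18\Big)\beta^2<\beta^2.$$

The pools contain $Jn$ samples, and the expected number of new batches actually drawn is $K2^{-J}<1$. The expected number of evaluations in one round is $n\sum_{j\le J}2^{-j}\le2n$. $\square$

### 3.3. Global Convergence Theorems

**Theorem 2.** *Under Assumptions 1, 2 and 4, the output of Algorithm 2 satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.*

**Proof.** Assumption 2 has two consequences. For all $x,s$, and for every centered Gaussian vector $\zeta$ with covariance $C\preceq cI$,

$$f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\frac\Lambda2\|s\|^2,\qquad \mathbb Ef(x+\zeta)\le f(x)+\frac{c\Lambda}2.\tag{21}$$

For twice continuously differentiable $f$, the first follows from $\nabla^2f\preceq\Lambda I$. The second follows from $\operatorname{tr}(C\nabla^2f)\le c\Lambda$ and Gaussian integration by parts:

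$$\mathbb Ef(x+\zeta)-f(x)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(C\nabla^2f(x+\sqrt t\,\zeta)\big)\,dt.$$

The general case follows by mollification. This preserves Assumption 2, because the sum of the positive eigenvalues is a convex function of a symmetric matrix.

Write $A_k=H_k/h_2$, so that $\kappa^{-1}I\preceq A_k\preceq I$. Put

$$\bar x_k=x_k-\Lambda^{-1}A_k\big(\nabla f(x_k)+Ge_{k,0}\big).$$

The first inequality in (21), together with $A_k^2\preceq A_k$, gives

$$f(\bar x_k)\le f(x_k)-\frac1{2\Lambda}\nabla f(x_k)^TA_k\nabla f(x_k)+\frac{G^2}{2\Lambda}e_{k,0}^TA_ke_{k,0}.$$

Moreover, $x_{k+1}=\bar x_k-\Lambda^{-1}GA_k\xi_{k,0}$, where $\bar x_k$ and $A_k$ are $\mathcal F_k$-measurable. The second inequality in (21) yields

$$\mathbb E[f(x_{k+1})\mid\mathcal F_k]\le f(x_k)-\frac{\|\nabla f(x_k)\|^2}{2\kappa\Lambda}+\frac{G^2}{2\Lambda}\big(\|e_{k,0}\|^2+\sigma^2\big).$$

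Sum over $k$ and apply (19):

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2\kappa\Lambda\Delta}K+\kappa G^2\beta^2\le\epsilon^2.\qquad\square$$

**Theorem 3.** *Under Assumptions 1, 3 and 4, the output of Algorithm 3 satisfies $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.*

**Proof.** Every step has length at most $\eta$, so $\|V_k\|\le B_{i(k)}$. Also, $\delta\le B_i$ for every $i$. Oracle $\mathcal O_i$ receives at most $dK_i$ queries, and for the analysis we append zero queries to reach that number. The samples and randomness of the other oracles form its seed. Thus Theorem 1 applies to each oracle.

The mean of $d$ independent $\mathcal N(0,\sigma^2I_d)$ vectors has expected norm at most $\sigma$. By (19), $\sqrt{E_0}+\sigma\le\sqrt2\beta$. Applying this to $\mathcal O_i$, whose accuracy is $\beta=\delta/B_i$, we obtain

$$\sum_{k:\,i(k)=i}\mathbb E\|u_k-PV_k\|\le\sqrt2\,K_i\delta.$$

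Expand the recursion for $\hat g_k$. The means $PV_l$ telescope, so $g_k-\nabla f(x_k)$ is a sum of errors $u_l-PV_l$. An index $l$ occurs in this sum only if $l\le k<l+2^{i(l)}$. Since $\min\{2^i,K\}K_i\le2K$,

$$\frac1K\sum_{k<K}\mathbb E\|g_k-\nabla f(x_k)\|\le2\sqrt2(\ell+1)\delta\le\frac\epsilon{8\kappa}.\tag{22}$$

If $g_k\ne0$, the unit vector $H_kg_k/\|H_kg_k\|$ has inner product at least $\|g_k\|/\kappa$ with $g_k$. Hence, in all cases,

$$f(x_{k+1})\le f(x_k)-\frac\eta\kappa\|\nabla f(x_k)\|+2\eta\|g_k-\nabla f(x_k)\|+\frac{L\eta^2}2.$$

Summing, and using (9) and (22), gives

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\kappa\Delta}{\eta K}+\frac\epsilon4+\frac{\kappa L\eta}2\le\epsilon.\qquad\square$$

## 4. The Complexity of the Proposed Algorithms

**Theorem 4.** *Under Assumptions 1, 2 and 4, Algorithm 2 finds an $\epsilon$-stationary point of (1) with sample complexity*

$$N=O\!\left(\kappa\,\frac{G^2+G\sqrt{\Lambda\Delta}}{\epsilon^2}\,\log^2\Big(2+\frac{\kappa(G^2+\Lambda\Delta)}{\epsilon^2}\Big)\right).\tag{23}$$

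*The implied constant is universal.*

**Proof.** Stationarity follows from Theorem 2. In (20), substitute $\beta^{-2}=2\kappa G^2/\epsilon^2$ and $\sqrt K\le1+2\sqrt{\kappa\Lambda\Delta}/\epsilon$. The term $1/\beta$ is at most $1/\beta^2$. $\square$

Algorithm 2 evaluates at most $2Kn$ sample gradients in expectation. Its remaining work is $O((n+r)d)$ expected operations per iteration. For fixed $G,\Lambda,\Delta,\kappa$, it therefore uses $\widetilde O(\epsilon^{-4})$ gradient evaluations, as stochastic gradient descent does, but only $\widetilde O(\epsilon^{-2})$ samples.

**Theorem 5.** *Suppose that Assumptions 1, 3 and 4 hold and that $\epsilon\le L\Delta/G$. Algorithm 3 finds an $\epsilon$-stationary point of (1) with sample complexity*

$$N=\widetilde O\!\left(\frac{\kappa^2G^2}{\epsilon^2}+\frac{\kappa^{3/2}\sqrt{dGL\Delta}}{\epsilon^{3/2}}\right).\tag{24}$$

*Its expected number of arithmetic operations and gradient evaluations is polynomial in $d,r,\kappa,G/\epsilon$ and $L\Delta/\epsilon^2$.*

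**Proof.** Stationarity follows from Theorem 3. By (20), oracle $\mathcal O_i$ draws

$$\widetilde O\big(B_i^2/\delta^2+B_i\sqrt{dK_i}/\delta\big)$$

samples in expectation. For every $i\le\ell$, we have $B_i\le\min\{G,2^{i+1}L\eta\}$. Using $\epsilon\le G\le L\Delta/\epsilon$, we get

$$B_i^2K_i\le G^2+2GL\eta K\le G^2+G\epsilon+\frac{4\kappa GL\Delta}\epsilon\le\frac{6\kappa GL\Delta}\epsilon.$$

Summing over the $\ell+1$ oracles proves (24). The run consists of $dK$ oracle rounds, each of polynomial expected cost by Theorem 1. $\square$

The hard instances for first-order stationarity in [8] have bounded, Lipschitz continuous sample gradients and dimension $\widetilde O(1/\epsilon)$. They require $\widetilde\Omega(\epsilon^{-3})$ gradient evaluations, yet Theorem 5 solves them with $\widetilde O(\epsilon^{-2})$ samples. On this class, the data complexity is therefore polynomially smaller than the evaluation complexity.

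## 5. Results for the Test Problems

We give guarantees for the population versions of the two models tested in [4]. No numerical experiments are reported. A sample is $\tau=(a,b)$ with $\|a\|\le1$ and $b\in\{-1,1\}$, and its law is otherwise arbitrary. Let $x_0=0$, $0\le\lambda\le1$ and $\Sigma=\mathbb E[aa^T]$.

**Problem 1** (sigmoid loss). $T(x,\tau)=1/(1+\exp(ba^Tx))$ and $\psi(x)=\frac\lambda2\|x\|^2$.

**Problem 2** (nonconvex support vector machine). $T(x,\tau)=1-\tanh(ba^Tx)$ and $\psi(x)=\lambda\|x\|^2$.

### 5.1. Upper Bounds

**Corollary 1.** *Let $T(x,\tau)=\phi(a^Tx,b)$ and $\psi=0$. Suppose that the derivative of $\phi$ in its first argument is bounded by $G$ and is $L$-Lipschitz, and that $f(0)-\inf f\le\Delta$. For $\epsilon\le G$, an $\epsilon$-stationary point can be found in expected polynomial time from $\widetilde O((G^2+G\sqrt{L\Delta})/\epsilon^2)$ samples, independently of $d$.*

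**Proof.** We have $\nabla^2f\preceq L\Sigma$ almost everywhere, and $\operatorname{tr}\Sigma\le1$. Apply Theorem 4 with $\Lambda=L$ and $H_k=I$. $\square$

**Corollary 2.** *For $0<\epsilon\le1$, an $\epsilon$-stationary point of Problem 1 or Problem 2 can be found in expected polynomial time with sample complexity*

$$\widetilde O\!\left(\frac{1+\sqrt{\min\{d,\epsilon^{-2}\}\,\min\{\lambda,\epsilon\}}}{\epsilon^2}\right).\tag{25}$$

*This is $\widetilde O(\epsilon^{-2})$ when $\lambda d\le1$ or $d\le1/\epsilon$. It is $\widetilde O(\epsilon^{-5/2})$ for all $d$ and $\lambda$.*

**Proof.** Both problems satisfy Assumptions 1 and 3 with $G=\Delta=1$ and $L=3$. Since $\nabla^2f\preceq\Sigma+2\lambda I$, Assumption 2 holds with $\Lambda=1+2\lambda d$. For $d\le\epsilon^{-2}$, the better of Theorems 4 and 5 gives (25).

For larger $d$, put $\nu=\epsilon^2/16$ and draw $n_0=\lceil10\nu^{-1}\ln(8/\nu^2)\rceil$ additional samples. Let $U$ be the span of their feature vectors, and let $\hat\Sigma$ be their empirical second moment matrix. We claim that

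$$\Pr\big(\Sigma\preceq2\hat\Sigma+\nu I\big)\ge1-\nu.\tag{26}$$

This is trivial if $\|\Sigma\|\le\nu$. Otherwise, we use the matrix Bernstein inequality [23, Theorem 7.7.1]. It states that independent centered symmetric matrices with $\lambda_{\max}(X_i)\le1$ and $\sum_i\mathbb EX_i^2\preceq W$ satisfy

$$\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+t/3}\Big),\qquad t\ge\|W\|^{1/2}+\tfrac13.$$

Take $\tilde a_i=(\Sigma+\nu I)^{-1/2}a_i$, $Q=\mathbb E[\tilde a_i\tilde a_i^T]$ and $X_i=Q-\tilde a_i\tilde a_i^T$. Then $1/2\le\|Q\|\le1$, $\operatorname{tr}Q\le1/\nu$ and $\mathbb EX_i^2\preceq Q/\nu$. With $W=n_0Q/\nu$ and $t=n_0/2$, the probability is at most $8\nu^{-1}e^{-n_0\nu/10}\le\nu$. Outside this event, $\Sigma-\hat\Sigma\preceq(\Sigma+\nu I)/2$, which proves (26).

For $x\in U$ and a unit vector $u\perp U$, we have $|\langle u,\nabla f(x)\rangle|\le(u^T\Sigma u)^{1/2}$. This is always at most one, and it is at most $\sqrt\nu$ on the event in (26). At any random point of $U$, the component of the gradient orthogonal to $U$ thus has expected norm at most $\sqrt\nu+\nu\le\epsilon/2$.

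The restriction of $f$ to $U$ is a problem of the same form, in dimension at most $n_0=\widetilde O(\epsilon^{-2})$. Solving it to tolerance $\epsilon/2$ with new samples proves (25). $\square$

In both problems, $\nabla T(0,\tau)$ is a fixed nonzero multiple of $ba$, and this vector determines $T(\cdot,\tau)$. Hence (25) also bounds the number of calls to the stochastic first-order oracle used in [4].

### 5.2. Lower Bound

The standard two-point argument shows that the exponent $2$ cannot be lowered, even for Problem 1.

**Proposition 1.** *Let $12\epsilon\le\min\{\lambda,1/2\}$. In any dimension, an algorithm that finds an $\epsilon$-stationary point of Problem 1 for every law $P$ has worst-case sample complexity at least $1/(864\epsilon^2)$.*

**Proof.** Put $\vartheta=12\epsilon$. Under the laws $P_\pm$, let $a$ be the first coordinate vector and let $\mathbb Eb=\pm\vartheta$. If $t$ is the first coordinate of $x$, then

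$$\partial_1f_\pm(x)=\mp\frac\vartheta4\operatorname{sech}^2(t/2)+\lambda t.$$

Considering $|t|\le1$ and $|t|>1$ separately gives

$$\|\nabla f_+(x)\|+\|\nabla f_-(x)\|\ge\max\Big\{\frac\vartheta2\operatorname{sech}^2(t/2),\,2\lambda|t|\Big\}\ge4\epsilon.$$

Let $\mathrm{TV}$ be the total variation distance between the two laws of the output. The guarantee implies $2\epsilon\ge4\epsilon(1-\mathrm{TV})$, so $\mathrm{TV}\ge1/2$. By Pinsker's inequality, the relative entropy of these laws is at least $1/2$.

One sample contributes relative entropy $\vartheta\ln\frac{1+\vartheta}{1-\vartheta}\le3\vartheta^2=432\epsilon^2$. By the chain rule and data processing, the expected number of samples under $P_+$ is at least $1/(864\epsilon^2)$. $\square$

## 6. Conclusions

Repeated passes over reweighted data find a stationary point of a nonconvex expected loss from $\widetilde O(\eps^{-2})$ samples, in polynomial time. This holds for bounded sample gradients when the positive part of the Hessian has bounded trace. It also holds when the sample gradients are bounded and Lipschitz continuous and $d\le1/\epsilon$. The rate is optimal up to logarithms.

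The results have two limitations. Bounded sample gradients are a stronger assumption than the bounded variance used in [4]. Also, the saving is in data and not in gradient evaluations. It comes from the reweighted oracle: the analysis permits the LBFGS metric, but does not show that this metric outperforms the identity.

Two questions remain open. (i) Are the second terms in (4) and (5) necessary? (ii) Can a polynomial-time method attain $\widetilde O(\epsilon^{-2})$ for Problems 1 and 2 uniformly in both $d$ and $\lambda$?
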